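# Mobile Facility Location with Logarithmic Demands: A $(2+\epsilon)$-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *mobile facility location* problem, $k$ facilities and a set of clients with demands start at given nodes of a metric. They must be moved so that every client ends at a facility, and the total movement is to be minimized. Friggstad and Salavatipour gave an 8-approximation. Ahmadian, Friggstad and Swamy improved the ratio to $3+\epsilon$ by local search, and their analysis is tight even when all demands are huge.

We give a randomized $(2+\epsilon)$-approximation, in arbitrary metrics, for instances in which every client has demand at least a threshold of order $\epsilon^{-2}\log k$. The guarantee loses nothing on the movement of the facilities.

For demands with no lower bound, we show that an $\alpha$-approximation for $k$-median (with demands and specified candidate centers) yields a factor of $\alpha+\epsilon$ on client movement and $O(\epsilon^{-6}\log^4k)$ on facility movement. By a recent $k$-median result, the client factor can be $1+2/e+\epsilon$ when demands are polynomially bounded. We do not improve the worst-case ratio $3+\epsilon$ for instances with small demands.

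## 1 Introduction

Suppose a health authority keeps several mobile clinics in garages around a province and wants to vaccinate the residents of a number of towns. Each clinic is driven to some site, and each resident then travels to the closest clinic. The authority wants to minimize the total distance covered by clinics and residents. A clinic makes its trip once, while the trip from a town is made by everyone who lives there. This paper shows that even a mild imbalance of this kind makes the problem easier to approximate.

Formally, we have a metric $d$ on a set $V$ of nodes and a nonempty set of clients $C\subseteq V$ with positive integer demands $D_i$. We also have a set $F$ of $k\ge2$ facilities. We write $j$ both for a facility and for its start node; start nodes need not be distinct. A *placement* $O=(o_j)_{j\in F}$ gives each facility a destination in $V$. Its cost is the sum of
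$$\mathrm{mov}(O)=\sum_{j\in F}d(j,o_j)\qquad\text{and}\qquad \mathrm{con}(O)=\sum_{i\in C}D_i\,d(i,O).$$
Finding a cheapest placement is the *minimum total movement mobile facility location* problem, or TM-MFL. It is one of the movement problems posed by Demaine et al. [11].

**Related Works:** Friggstad and Salavatipour [13] obtained the first constant ratio. They round an LP relaxation to a placement of cost at most $4\,\mathrm{mov}(O)+8\,\mathrm{con}(O)$, where $O$ is the fractional optimum. They also reduce $k$-median to TM-MFL by multiplying all demands by a large number. TM-MFL is a special case of matroid median with opening costs [15], which gives another 8-approximation [18].

The best published ratio that we know of is $3+\epsilon$, due to Ahmadian, Friggstad and Swamy [1]. With large demands their algorithm becomes the $k$-median local search of Arya et al. [2], so large demands do not help it.

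For $k$-median itself there has been much progress. Li and Svensson [16] broke the ratio 3 by showing how to dispose of a constant number of extra centers. The ratio $2+\epsilon$ was reached in [10], and again by LP rounding in [5]. Ratios below 2 followed [4, 6], and a preprint of OpenAI [17] gives $1+2/e+\epsilon$. These algorithms control the total number of centers. In TM-MFL the number of facilities has to be controlled in all parts of the metric at once, since every local surplus or shortage is paid for by movement.

**Our results:** Our main result is the following.

**Theorem 1.1** *For every fixed $\epsilon\in(0,1]$ there are a threshold $w=O(\epsilon^{-2}\log k)$ and a randomized algorithm, running in expected polynomial time, with the following property. If $D_i\ge w$ for every client $i$, then for every placement $O$ the expected cost of the output is at most*
$$\mathrm{mov}(O)+(2+\epsilon)\,\mathrm{con}(O).$$

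Nothing is assumed about the metric or about how the optimal cost is divided between facilities and clients. By the reduction of [13], the instances covered still include $k$-median. On an arbitrary instance we may raise the small demands to $w$, which gives the bound $\mathrm{mov}(O)+(2+\epsilon)\sum_i\max\{D_i,w\}\,d(i,O)$.

Our second result needs no lower bound on the demands. It is an approximate converse to the reduction of [13].

**Theorem 1.2** *Suppose $k$-median with demands and a specified set of candidate centers has a polynomial time $\alpha$-approximation, where $\alpha$ is a constant. Then for every $\epsilon\in(0,1]$ there is a randomized polynomial time algorithm for TM-MFL whose expected cost is, for every placement $O$, at most*
$$O(\epsilon^{-6}\log^4k)\cdot\mathrm{mov}(O)+(\alpha+\epsilon)\,\mathrm{con}(O).$$

If the demands are polynomially bounded, then so are those of the $k$-median instances we create, and they can be replaced by copies of clients. In that case [17] gives the coefficient $1+2/e+\epsilon$ on $\mathrm{con}(O)$ for fixed $\epsilon$.

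Both algorithms add a small multiple of a random tree metric [12] to $d$, and then solve $k$-median inside sets of the tree. Tree embeddings were applied to $k$-median in [7], and random hierarchies underlie approximation schemes such as [9]. Our way of treating stable $k$-median solutions comes from [3, 16]. Rounding through an integral polytope follows [13, 15]. The new elements are a computable convex estimate of the $k$-median cost as a function of the number of centers, a relaxation built from these estimates, and the rules that select the sets.

**Remark:** The factor 2 is a limit of the first approach. Consider a star with unit edges and $t+1$ leaves, each of demand $D$. The optimal costs with $1$, $t$ and $t+1$ centers are $(t+1)D$, $2D$ and $0$. A convex function above these three values exceeds one of them by a factor of at least $2t/(t+1)$, however large $D$ is.

Section 2 proves Theorem 1.1, except for one lemma about $k$-median that is proved in Section 3. Section 4 proves Theorem 1.2, and Section 5 lists some questions.

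## 2 An Algorithm for Logarithmic Demands

Throughout, $\epsilon\le1/20$ is rational. We prove the theorems with $O(\epsilon)$ in place of $\epsilon$ and rescale at the end.

### 2.1 Outline of the Algorithm

**Step 1: Perturbing the metric.** We compute a random hierarchy of subsets of $V$, and a slightly larger metric in which leaving a set of the hierarchy is expensive for a client.

**Step 2: Solving a relaxation.** For each set we compute a convex estimate of the cost of serving its clients with $t$ facilities. We add these estimates to the LP of [13].

**Step 3: Choosing cells.** We split $V$ from the top down, and stop at a set when facilities are scarce in it. In such a *cell*, a facility is worth much more than the diameter of the cell.

**Step 4: Relocating fractional facilities.** We move a little fractional mass within and between cells.

**Step 5: Rounding.** We round a flow to decide which facilities enter each cell, and then move them onto a $k$-median solution for that cell. Scarcity makes this last move cheap.

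The following notation is used repeatedly. Given a set $T$ of centers, assign each client to a nearest one. The *cluster* of $s\in T$ is the set of clients assigned to it, and $n_s$ is their total demand. Let $\nu_s$ be the distance from $s$ to the nearest other center, with $\nu_s=\infty$ if $|T|=1$. The open balls of radius $\nu_s/2$ around the centers are disjoint.

**Lemma 2.1** *If $|T|\ge2$, then any $m$ centers include $\lceil m/2\rceil$ that can be deleted together, raising the cost by at most the sum of their values $n_s\nu_s$.*

**Proof.** As in [8, 13], join each center to its nearest other center, breaking ties by index. All directed cycles have length two, so the underlying simple graph is a forest. Color it with two colors, and delete $\lceil m/2\rceil$ of the given centers that have the same color. The nearest neighbor of each deleted center survives and can take over its cluster. □

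### 2.2 Perturbing the Metric

An *ultrametric* is a metric satisfying $\tau(u,v)\le\max\{\tau(u,x),\tau(x,v)\}$. By [12], for any metric $d$ on $m\ge2$ points one can sample an ultrametric $\tau_0\ge d$ with $\mathbb E\,\tau_0\le O(\log m)\,d$.

**Lemma 2.2** *For some $\beta=O(\log k)$ with $\beta\ge1$, one can sample in polynomial time an ultrametric $\tau\ge d$ on $V$ with the following property. Put $\eta=\epsilon/\beta$ and $\delta=d+\eta\tau$. Then for every placement $O$,*
$$\mathbb E\sum_iD_i\,\delta(i,O)\le(1+\epsilon)\,\mathrm{con}(O),\qquad \mathbb E\sum_j\tau(j,o_j)\le\beta\,\mathrm{mov}(O).$$

**Proof.** Let $Z$ consist of the start nodes and the centers of a 7-approximate $k$-median solution [8]. Let $z_v$ be a node of $Z$ nearest to $v$, and let $r_v=d(v,z_v)$. Then $|Z|\le2k$ and $\sum_iD_ir_i\le7\,\mathrm{con}(O)$.

Sample $\tau_0$ on $Z$ with expected stretch at most $\beta_0=O(\log k)$, where $\beta_0\ge1$. For $u\ne v$ put
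$$\tau(u,v)=3\max\{\tau_0(z_u,z_v),\,r_u,\,r_v\}.$$
This is an ultrametric, and $\tau\ge d$ by the triangle inequality. We have $r_v\le r_u+d(u,v)$, and hence $d(z_u,z_v)\le2(r_u+d(u,v))$. So $\mathbb E\,\tau(u,v)\le9\beta_0(r_u+d(u,v))$. Since $r_j=0$ for each facility $j$, both claims hold with $\beta=72\beta_0$. □

Fix $\tau$, and note that
$$d\le\delta\qquad\text{and}\qquad\eta\tau\le\delta\le2\tau.$$
The balls of $\tau$ form a laminar family $\mathcal L$ of fewer than $2|V|$ sets. We view it as a tree whose root is $V$ and whose leaves are the singletons. Let $R^+$ be the parent of $R$, and let $\Delta_R$ be the $\tau$-diameter of $R$. Nodes in different children of $R$ are at $\tau$-distance exactly $\Delta_R$.

Define the *price* of $R$ as $\pi_R=\Delta_R/\epsilon$, and set
$$w=\lceil1/(\epsilon\eta)\rceil=\lceil\beta/\epsilon^2\rceil .$$
For the rest of this section all demands are at least $w$. Consequently $D_i\ge1/\epsilon$, and
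$$D_i\,\delta(i,v)\ge\pi_{R^+}\quad\text{for every client }i\in R\text{ and every }v\notin R.\tag{1}$$

### 2.3 The Relaxation

Each $R\in\mathcal L$ defines a $k$-median instance on $(R,\delta)$, with the clients of $R$ and with every node of $R$ as a candidate. For $T\subseteq R$ write $\mathrm{cost}(T)=\sum_{i\in C\cap R}D_i\delta(i,T)$. Let $g_R(t)$ be the minimum cost with at most $t$ centers. Put $A=2+14\epsilon$, so $A\le3$. The next lemma is proved in Section 3.

**Lemma 2.3** *Suppose $R$ contains a client. In expected polynomial time one can compute sets $T_R(t)\subseteq R$ with $|T_R(t)|\le t$, and a convex nonincreasing function $\Psi_R$ on $[1,\infty)$ that is linear between consecutive integers, such that*
$$\mathrm{cost}(T_R(t))\le\Psi_R(t)\le A\,g_R(t)\qquad\text{for all integers }t\ge1.$$

For $R\ne V$ containing a client, let $K_R$ be the smallest integer $t\ge1$ minimizing $\Psi_R(t)+\pi_{R^+}t$. This is the number of facilities that $R$ would buy at its parent's price. Define
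$$\overline\Psi_R(t)=\begin{cases}\Psi_R(K_R)+\pi_{R^+}(K_R-t)&0\le t\le K_R,\\ \Psi_R(t)&t\ge K_R.\end{cases}$$
By the choice of $K_R$, this function is convex, has slopes in $[-\pi_{R^+},0]$, and is at most $\Psi_R$. Also,
$$\overline\Psi_R(t)\ge\pi_{R^+}(K_R-t)\qquad\text{for all }t\ge0.\tag{2}$$

If $R$ has no client, put $K_R=0$ and $\Psi_R=\overline\Psi_R=0$. For the root put $K_V=1$ and $\overline\Psi_V=\Psi_V$. Finally, if $|R|>1$, let $M_R$ be the sum of $K_{R'}$ over the children $R'$ of $R$.

**Lemma 2.4** *For every nonempty multiset $X$ of nodes and every $R\in\mathcal L$,*
$$\overline\Psi_R(|X\cap R|)\le A\sum_{i\in C\cap R}D_i\,\delta(i,X).$$

**Proof.** This is immediate if $R=V$ or $R$ has no client. Otherwise, denote the sum by $\sigma$ and let $t=|X\cap R|$. Suppose $q$ clients of $R$ are served from outside $R$. Giving each of them a center at its own node shows, by (1), that $g_R(t+q)\le\sigma-q\pi_{R^+}$. Therefore
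$$\overline\Psi_R(t)\le\Psi_R(t+q)+q\pi_{R^+}\le A(\sigma-q\pi_{R^+})+q\pi_{R^+}\le A\sigma.\qquad\square$$

Let $x_{iv}$ and $y_{jv}$ be the extents to which client $i$ and facility $j$ go to $v$. Write $y_v=\sum_jy_{jv}$ and $y(R)=\sum_{v\in R}y_v$. The variable $c_i$ is a budget for client $i$. We solve the following program:
$$\begin{array}{lll}
\text{minimize}&\sum_{j,v}d(j,v)\,y_{jv}+(1+66\epsilon)\sum_ic_i&\\[2pt]
\text{such that}&\sum_vx_{iv}=1,\quad\sum_vy_{jv}=1&\forall i\in C,\ j\in F\\
&x_{iv}\le y_v&\forall i\in C,\ v\in V\\
&c_i\ge D_i\sum_v\delta(i,v)\,x_{iv}&\forall i\in C\\
&\sum_{i\in C\cap R}c_i\ge\overline\Psi_R(y(R))&\forall R\in\mathcal L\\
&x,y\ge0.&
\end{array}$$
Each $\overline\Psi_R$ is a maximum of polynomially many affine functions, so this is an LP of polynomial size. Fix an optimal solution, and let $\overline F=\sum_{j,v}d(j,v)y_{jv}$ and $\overline C=\sum_ic_i$.

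By Lemma 2.4, any placement $O$ gives a feasible solution with $c_i=AD_i\delta(i,O)$. Hence
$$\overline F+(1+66\epsilon)\overline C\le\mathrm{mov}(O)+(1+66\epsilon)A\sum_iD_i\,\delta(i,O).\tag{3}$$

### 2.4 Choosing the Cells

We assign real *targets* $t_R$ from the top down, starting with $t_V=k$. A set $R$ that has received a target is *split* if
$$|R|>1\qquad\text{and}\qquad M_R\le t_R\le y(R).$$
In that case we give its children targets that sum to $t_R$ and satisfy
$$K_{R'}\le t_{R'}\le\max\{K_{R'},\,y(R')\}.$$
This is possible because the lower bounds sum to $M_R$ and the upper bounds sum to at least $y(R)$.

The sets that receive a target but are not split are the *cells*. They partition $V$. A cell is *short* if $t_R>y(R)$, in which case $t_R=K_R$. A cell is *proper* if $|R|>1$.

A proper cell is short or has $t_R<M_R$. It therefore contains a client, and $u_R=\lceil t_R\rceil$ satisfies $1\le u_R\le\max\{K_R,M_R\}$. The next lemma says that facilities are scarce there.

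**Lemma 2.5** *If $R$ is a proper cell and $1\le t\le u_R$ is an integer, then $3g_R(t)\ge\pi_R(u_R-t)$.*

**Proof.** Suppose first that $u_R\le K_R$. If $R=V$, then $t=u_R=1$ and there is nothing to prove. Otherwise (2) gives $3g_R(t)\ge\overline\Psi_R(t)\ge\pi_R(u_R-t)$.

Now suppose that $u_R\le M_R$, and let $X$ attain $g_R(t)$. Applying Lemma 2.4 and (2) to the children $R'$ of $R$ gives
$$3g_R(t)\ge\sum_{R'}\overline\Psi_{R'}(|X\cap R'|)\ge\pi_R(M_R-t).\qquad\square$$

For a proper cell $R$, consider the solution $T=T_R(u_R)$. Call $s\in T$ an *anchor* if $n_s\nu_s\ge\pi_R/6$, and let $Q_R$ be the set of anchors. From now on, clusters and the values $n_s,\nu_s$ refer to this solution. An anchor serves at least one client, so $n_s\ge1/\epsilon$.

For every cell put $\psi_R=\Psi_R(t_R)$. In a proper cell, $\mathrm{cost}(T)\le\Psi_R(u_R)\le\psi_R$.

**Lemma 2.6** *Every proper cell satisfies $\Delta_R(u_R-|Q_R|)\le12\epsilon\,\psi_R$.*

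**Proof.** Let $m=\lceil|T\setminus Q_R|/2\rceil$. By Lemma 2.1, or trivially if $m=0$, we have $g_R(|T|-m)\le\psi_R+m\pi_R/6$. Lemma 2.5 then gives
$$\pi_R(u_R-|T|+m/2)\le3\psi_R.$$
The claim follows because $u_R-|Q_R|\le u_R-|T|+2m\le4(u_R-|T|+m/2)$. □

Next we show that the targets can be met cheaply.

**Lemma 2.7** *One can choose transfers of mass, from the cells with $y(R)>t_R$ to the short cells, that leave mass $t_R$ in every cell. A short cell $R$ receives mass only from inside $R^+$. Moreover,*
$$\sum_{R\text{ short}}\Delta_{R^+}\,(t_R-y(R))\le\epsilon\,\overline C\qquad\text{and}\qquad\sum_{\text{cells }R}\psi_R\le\overline C.$$

**Proof.** Process the split sets $P$ from the bottom up. Inductively, each child $R'$ that is not short contains unused surplus $y(R')-t_{R'}\ge0$. Since $y(P)\ge t_P$, this suffices to fill the short children, and $y(P)-t_P$ is left over. At the root nothing is left.

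The cells are disjoint, so the LP constraints give $\sum_R\overline\Psi_R(y(R))\le\overline C$. The first inequality now follows from (2).

For the second, consider a unit transferred from $R'$ to a short cell $R$. It lowers $\overline\Psi_R$ by exactly $\pi_{R^+}$. It raises $\overline\Psi_{R'}$ by at most the price of the parent of $R'$, and that parent is contained in $R^+$. So the sum over cells does not increase. At the end it equals $\sum_R\psi_R$, because $t_R\ge K_R$. □

### 2.5 Relocating the Fractional Facilities

To move mass from $v$ to $v'$, we redirect that amount of the variables $y_{jv}$ to $v'$. This raises the fractional movement cost by at most $d(v,v')$ per unit.

**Lemma 2.8** *One can turn $y$ into a fractional placement $y'$ that has movement cost at most $\overline F+3\epsilon\overline C$, has $y'(R)=t_R$ in every cell, and satisfies*
$$\sum_{R\text{ proper}}\Delta_R\sum_{s\in Q_R}(1-y'_s)^+\le25\epsilon\,\overline C.$$

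**Proof.** Consider an anchor $s$ of a proper cell $R$. With sums taken over the cluster of $s$, let
$$\xi_{sv}=\frac1{n_s}\sum_iD_ix_{iv},\qquad\kappa_s=\sum_i\bigl(D_i\delta(i,s)+c_i\bigr).$$
Then $\xi_{sv}\le y_v$ and $\sum_v\xi_{sv}=1$. The triangle inequality gives
$$n_s\sum_v\xi_{sv}\,\delta(s,v)\le\kappa_s.\tag{4}$$
By Lemma 2.7, the sum of $\kappa_s$ over the anchors of all cells is at most $2\overline C$.

Let $B_s=\{v\in R:\delta(s,v)<\nu_s/2\}$. These sets are disjoint. For each $v\in B_s$, move mass $\xi_{sv}$ from $v$ to $s$. By (4) this costs at most $\kappa_s/n_s\le\epsilon\kappa_s$, hence at most $2\epsilon\overline C$ in total. The mass of each cell is unchanged.

Every $v\notin B_s$ has $n_s\delta(s,v)\ge\pi_R/12$. For $v\in R$ this holds because $s$ is an anchor. For $v\notin R$ it holds because $n_s\ge w$ and $\delta(s,v)\ge\eta\Delta_R$. So by (4), the mass at $s$ is now at least $1-12\kappa_s/\pi_R$. At this point the sum in the lemma is at most $12\epsilon\sum_s\kappa_s\le24\epsilon\overline C$.

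Now perform the transfers of Lemma 2.7, using arbitrary nodes of the cells involved. A unit sent to a short cell $R$ travels at most $\Delta_{R^+}$, and it leaves a cell of diameter at most $\Delta_{R^+}$. Thus the movement cost and the sum in the lemma each grow by at most $\epsilon\overline C$. □

### 2.6 Rounding

View $y'$ as a flow. One unit leaves each facility $j$, the amount $y'_{jv}$ enters the leaf $\{v\}$, and all flow then goes up the tree to the root. Require the flow out of each $R\in\mathcal L$ to lie between $\lfloor y'(R)\rfloor$ and $\lceil y'(R)\rceil$.

The resulting flow polytope is integral. So in polynomial time we can write $y'$ as a convex combination of placements obeying these bounds, and sample one. The sampled placement has three properties.

- Its expected movement cost equals that of $y'$.
- A node $s$ is unoccupied with probability $(1-y'_s)^+$.
- The number $Y_R$ of facilities in a cell $R$ is $\lfloor t_R\rfloor$ or $\lceil t_R\rceil$, with mean $t_R$. In particular $Y_R\ge K_R$.

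A client in a singleton cell now has a facility at its own node. In each proper cell $R$ we move facilities, within $R$, so as to occupy $T'=T_R(Y_R)$. Since $\Psi_R$ is linear between integers,
$$\mathbb E\,\mathrm{cost}(T')\le\mathbb E\,\Psi_R(Y_R)=\psi_R.\tag{5}$$

**Lemma 2.9** *These last moves can be made at expected total cost at most $63\epsilon\overline C$.*

**Proof.** For an anchor $s$, let $\kappa'_s=\sum_iD_i(\delta(i,s)+\delta(i,T'))$, summed over its cluster. Then $n_s\delta(s,T')\le\kappa'_s$. By (5) and Lemma 2.7, the sum of all the $\kappa'_s$ has expectation at most $2\overline C$.

Call $s$ *far* if $\delta(s,T')\ge\nu_s/2$. A far anchor has $\kappa'_s\ge\pi_R/12$, that is, $\Delta_R\le12\epsilon\kappa'_s$.

From each occupied anchor that is not far, move one facility to the nearest node of $T'$. These destinations are distinct. Each move costs at most $\epsilon\kappa'_s$, so the expected total is at most $2\epsilon\overline C$.

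Fill the rest of $T'$ with other facilities of the cell, at cost at most $\Delta_R$ each. There are enough of them because $|T'|\le Y_R$. Since $|T'|\le u_R$, the number of such moves is at most
$$(u_R-|Q_R|)+\#\{\text{unoccupied anchors}\}+\#\{\text{far anchors}\}.$$
Over all cells, the first term costs at most $12\epsilon\overline C$ by Lemma 2.6. In expectation, the second costs at most $25\epsilon\overline C$ by Lemma 2.8, and the third at most $24\epsilon\overline C$. □

### 2.7 Adding Up the Costs

By Lemmas 2.8 and 2.9, the expected movement of the facilities is at most $\overline F+66\epsilon\overline C$. By (5), Lemma 2.7 and $d\le\delta$, the expected movement of the clients is at most $\overline C$. Their sum is the left side of (3). Taking the expectation over $\tau$ and using Lemma 2.2, the expected cost is at most
$$\mathrm{mov}(O)+(1+66\epsilon)(2+14\epsilon)(1+\epsilon)\,\mathrm{con}(O).$$
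Rescaling $\epsilon$ by an absolute constant proves Theorem 1.1.

## 3 A Convex Estimate for $k$-Median

In this section we prove Lemma 2.3, dropping the subscript $R$. Let $L(t)$ be the value of the standard $k$-median LP with total opening at most $t$. It is convex, nonincreasing, and at most $g(t)$. We use three known results.

**(a)** (Charikar, Guha, Tardos and Shmoys [8].) For every integer $t\ge1$, $g(t)\le7L(t)$.

**(b)** (Bi-point rounding of Jain and Vazirani [14].) If $1\le u<t<v\le|R|$ are integers and $t=\theta u+(1-\theta)v$, then $g(t)\le2\bigl(\theta g(u)+(1-\theta)g(v)\bigr)$.

**(c)** (Byrka et al. [6, Theorem 3.1 and Section 6], building on [5].) For each fixed $\epsilon'>0$ there are a constant $c\ge1$ and a randomized polynomial time rounding of LP solutions of total opening at most $t$. It opens at most $t+c$ centers with probability at least $1-\epsilon'$. The expected distance of each client is at most $2+\epsilon'$ times its fractional distance.

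The guarantee in (c) is per client, so it holds with demands. Take $\epsilon'=\epsilon/10$. By Markov's inequality, an expected $O(1/\epsilon)$ repetitions produce a set of at most $t+c$ centers with cost at most $(2+\epsilon)L(t)$.

For each $t\le|R|$ we will find a set $T(t)$ of at most $t$ centers and a nonincreasing affine function $\ell_t$ such that
$$\mathrm{cost}(T(t))\le\ell_t(t)\qquad\text{and}\qquad\ell_t(u)\le A\,g(u)\ \text{ for all integers }u\ge1.\tag{6}$$
This proves the lemma. Take $\Psi=\max\{0,\ell_1,\dots,\ell_{|R|}\}$ at the integers and interpolate linearly, and put $T(t)=R$ for $t>|R|$.

### 3.1 Removing Extra Centers

Fix $t$ and write $L=L(t)$. If $L=0$, then by (a) there are at most $t$ clients. We open all of them and take $\ell_t=0$.

Otherwise, let $P$ be the set obtained from (c). While $|P|>t$ and deleting some center raises the cost by at most $\epsilon L/c$, delete it. At the end $\mathrm{cost}(P)\le(2+2\epsilon)L$.

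If $|P|\le t$, take $T(t)=P$, and let $\ell_t$ be $2+2\epsilon$ times the line through $(t,L(t))$ and $(t+1,L(t+1))$. Convexity of $L(\cdot)$ gives (6).

From now on we may assume that
$$|P|>t\qquad\text{and}\qquad n_s\nu_s>\epsilon L/c\ \text{ for all }s\in P.$$
In this case, cheap solutions with at most $t$ centers can be found almost exactly. The argument adapts those of [3, 16]. Put $\Gamma=7/\epsilon$.

**Lemma 3.1** *For each $1\le u\le t$ one can compute in polynomial time a nonempty set $S_u$ with $|S_u|\le u$ such that $\mathrm{cost}(S_u)\le(1+3\epsilon)g(u)$ whenever $g(u)\le\Gamma L$.*

**Proof.** Let $N=c(3+\Gamma)/\epsilon^3$. The *core* of $s\in P$ consists of the clients within distance $\epsilon\nu_s$ of $s$. The cores are disjoint.

Enumerate all $Z\subseteq P$ and $X\subseteq R$ of size at most $N$. For each $s\in P\setminus Z$, choose a node $v_s$ within distance $\epsilon^2\nu_s$ of $s$ that minimizes the cost of serving the core of $s$ by $X\cup\{v_s\}$. This gives the candidate $X\cup\{v_s:s\in P\setminus Z\}$. Let $S_u$ be the cheapest nonempty candidate of size at most $u$, or any single node if there is none.

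Suppose $S$ attains $g(u)\le\Gamma L$. Let $Z=\{s\in P:\delta(s,S)>\epsilon^2\nu_s\}$. By the triangle inequality,
$$|Z|\,\epsilon^3L/c\le\sum_{s\in P}n_s\,\delta(s,S)\le\mathrm{cost}(P)+\mathrm{cost}(S)\le(3+\Gamma)L,$$
so $|Z|\le N$. Each $s\in P\setminus Z$ has a center $o_s\in S$ within $\epsilon^2\nu_s$, and these centers are distinct. Let $X$ be the rest of $S$. Since $|S|<|P|$, we have $|X|\le N$. The candidate for this pair $(Z,X)$ has at most $u$ centers.

Consider a client in the core of some $s\notin Z$. It is within $(\epsilon+\epsilon^2)\nu_s$ of $o_s$, and at least $(1-\epsilon-\epsilon^2)\nu_s$ from every other $o_{s'}$. So $S$ serves this core by $X\cup\{o_s\}$, and $X\cup\{v_s\}$ serves it at no greater total cost.

Any other client is served in $S$ by $X$ or by some $o_s$. In the latter case its distance to $o_s$ is at least $(\epsilon-\epsilon^2)\nu_s$, while $\delta(o_s,v_s)\le2\epsilon^2\nu_s$. Hence its cost grows by a factor of at most $1+3\epsilon$. □

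Take $T(t)=S_t$. By (a), its cost is at most $(1+3\epsilon)g(t)$.

### 3.2 Finding the Line

For $u<t$ define the computable number
$$b(u)=\max\Bigl\{L(u),\ \min\Bigl\{\Gamma L,\ \frac{\mathrm{cost}(S_u)}{1+3\epsilon}\Bigr\}\Bigr\}.$$
Lemma 3.1 shows that $b(u)\le g(u)$. We now show that (b) remains almost true with this lower bound in place of $g(u)$.

**Lemma 3.2** *If $1\le u<t<v\le|R|$ are integers and $t=\theta u+(1-\theta)v$, then*
$$g(t)\le2(1+3\epsilon)\bigl(\theta\,b(u)+(1-\theta)\,g(v)\bigr).$$

**Proof.** If $b(u)\ge\mathrm{cost}(S_u)/(1+3\epsilon)$, this follows from (b). Otherwise $b(u)\ge\Gamma L$. If also $\theta\ge\epsilon$, then $\theta b(u)\ge7L\ge g(t)$. So assume $\theta<\epsilon$.

Let $S$ be a set of exactly $v$ centers with cost $g(v)$, and let $n_s,\nu_s$ now refer to $S$. Take an LP solution of value $L(u)$. Let $z_s\in[0,1]$ be the amount by which its opening in the open ball of radius $\nu_s/2$ around $s$ falls short of one. The balls are disjoint, so $\sum_sz_s\ge v-u$.

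Every client in the cluster of $s$ sends at least $z_s$ of its assignment outside that ball. By the triangle inequality,
$$\sum_{s\in S}z_s\,n_s\nu_s\le2\bigl(L(u)+g(v)\bigr).$$

Let $m=v-t=\theta(v-u)$, and let $r$ be the $2m$-th smallest of the values $n_s\nu_s$. The left side above is at least $(v-u-2m)r=(1-2\theta)mr/\theta$. By Lemma 2.1, we can delete $m$ of the $2m$ centers with the smallest values at cost at most $mr$. Thus
$$g(t)\le g(v)+\frac{2\theta\,(L(u)+g(v))}{1-2\theta}=\frac{2\theta L(u)+g(v)}{1-2\theta}.$$
Finally, $L(u)\le b(u)$, $1\le2(1-\theta)$ and $1/(1-2\theta)\le1+3\epsilon$. □

Let $\gamma=\mathrm{cost}(S_t)$. If $t=1$, then $\ell_1(x)=\gamma(2-x)$ satisfies (6). Otherwise put
$$\lambda=\min_{1\le u<t}\frac{A\,b(u)-\gamma}{t-u},\qquad\ell_t(x)=\gamma+\lambda(t-x).$$
For $u<t$ we have $\ell_t(u)\le Ab(u)\le Ag(u)$, and the first inequality is tight for some $u_0$. Also $\ell_t(t)=\gamma\le Ag(t)$.

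For $t<v\le|R|$, write $t=\theta u_0+(1-\theta)v$. Since $2(1+3\epsilon)^2\le A$, Lemma 3.2 gives
$$\theta\,\ell_t(u_0)+(1-\theta)\,\ell_t(v)=\gamma\le\theta A\,b(u_0)+(1-\theta)A\,g(v).$$
Hence $\ell_t(v)\le Ag(v)$.

We have $|R|\ge|P|>t$ and $g(|R|)=0$, so $\ell_t(|R|)\le0\le\ell_t(t)$. Therefore $\ell_t$ is nonincreasing, and (6) also holds beyond $|R|$. This completes the proof of Lemma 2.3.

## 4 Arbitrary Demands

Here we prove Theorem 1.2. Sample $\tau$ as in Lemma 2.2, and keep the notation $\delta,\eta,\mathcal L,\Delta_R$. Inequality (1) may now fail, so a client may rely on a facility in another cell. We handle this by giving each client a *home* node and, in the analysis, keeping a facility near every home.

The parameters are
$$\rho=\epsilon\eta,\qquad B=\frac9{\eta\rho},\qquad W=\Bigl\lceil\frac4{\epsilon\eta\rho}\Bigr\rceil,\qquad\Lambda=\frac{4B}{\epsilon\rho}=\frac{36\beta^3}{\epsilon^6}.$$

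### 4.1 The Algorithm

For each facility, add a dummy client of demand $W$ at its start node. Sums over clients now include the dummies. For a placement $X=(x_j)$ let
$$G(X)=\sum_iD_i\,\delta(i,X),\qquad M(X)=\sum_j\tau(j,x_j).$$

**Choosing homes.** Let $S$ be the set of start nodes. Consider uncapacitated facility location in the metric $\delta$, with opening cost $\Lambda\tau(v,S)$ at node $v$. Compute a 3-approximate solution [14] and add $S$, which is free. Then keep adding single nodes while this lowers the cost. Call the result $H$, and let the home $h(i)$ be a node of $H$ nearest to $i$.

For any placement $O$, opening its destinations costs at most $\Lambda M(O)$, and adding any one of them does not improve $H$. Therefore
$$\Lambda\sum_{h\in H}\tau(h,S)\le3G(O)+3\Lambda M(O),\qquad\sum_iD_i\bigl(\delta(i,H)-\delta(i,O)\bigr)^+\le\Lambda M(O).\tag{7}$$

**Solving the sets.** For each $R\in\mathcal L$ and $1\le t\le k$, run the $k$-median algorithm in the metric $\delta$ with budget $\min\{t,|R|\}$. The candidates are the nodes of $R$, and the clients are those whose home lies in $R$. Pad the answer to a multiset of exactly $t$ nodes of $R$. We also allow $t=0$ when there are no such clients.

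**Combining the sets.** A *plan* is a partition of $V$ into sets of $\mathcal L$, with a count for each set, such that the counts sum to $k$. It determines a multiset $T$ of $k$ destinations. Its *value* is the sum of the $k$-median costs of its sets, plus the minimum $\tau$-cost of matching $F$ to $T$. The value bounds the true cost of the resulting placement.

Put $e_R=\Delta_{R^+}-\Delta_R$. Then $\tau(u,v)$ is the sum of $e_R$ over the sets that contain $u$ but not $v$. Matching from the leaves upward shows that the matching cost is
$$\sum_{R\ne V}e_R\,\bigl(|F\cap R|-|T\cap R|\bigr)^+ .$$
A plan of minimum value can therefore be found by dynamic programming over pairs $(R,t)$. At each pair we either use the computed multiset or distribute $t$ among the children of $R$. We output the placement given by this plan.

### 4.2 A Cheap Plan

Fix a placement $O$. For a placement $X$, let $m_i(X)=\max\{\delta(i,H),\delta(i,X)\}$. Let $\Pi(X)$ be the sum of $e_R$ over the sets $R$ that meet $H$ but contain no facility of $X$. Define
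$$J(X)=\sum_iD_i\,m_i(X)+B\,M(X)+\epsilon\Lambda\,\Pi(X).$$

A set counted in $\Pi(O)$ either contains a start node or separates a node of $H$ from $S$. So $\Pi(O)\le M(O)+\sum_h\tau(h,S)$, and (7) gives
$$J(O)\le(1+3\epsilon)\,G(O)+3\Lambda M(O).\tag{8}$$

From now on $X$ is a placement minimizing $J$, and $m_i=m_i(X)$. Assign each client to a nearest facility of $X$, and let $n_j$ be the demand assigned to $j$. Let $\nu_j$ be the $\delta$-distance from $x_j$ to the nearest other facility of $X$.

Starting from $V$, split a set $R$ if $|R|>1$ and every $h\in H\cap R$ has $\tau(h,X)\le\rho\Delta_R$. The sets at which this stops are the cells. Our plan gives cell $R$ the count $|X\cap R|$. Let $T_R$ be its multiset, and let $a_i=\delta(i,T_R)$ for the cell $R$ containing $h(i)$.

**Lemma 4.1** *This is a valid plan, and $\sum_iD_ia_i\le\alpha(1+2\epsilon)\sum_iD_im_i$.*

**Proof.** It suffices to show that if $h(i)$ lies in the cell $R$, then $X\cap R$ has a facility within $(1+2\epsilon)m_i$ of $i$. Let $i$ be assigned to $j$. If $x_j\in R$ we are done. Otherwise,
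$$\Delta_{R^+}\le\tau(h(i),x_j)\le\max\{\tau(i,h(i)),\,\tau(i,x_j)\}\le m_i/\eta.\tag{9}$$
Since $R^+$ was split, some facility is within $\tau$-distance $\rho\Delta_{R^+}<\Delta_{R^+}$ of $h(i)$. That facility lies in $R$, and its $\delta$-distance from $h(i)$ is at most $2\rho\Delta_{R^+}\le2\epsilon m_i$. □

**Lemma 4.2** *If $x_j$ lies in a cell $R$ with $|R|>1$, then $\nu_j>\eta\rho\Delta_R/2$ or $n_j\nu_j>\Delta_R/\epsilon$.*

**Proof.** Suppose neither holds. As $R$ was not split, some $h\in H\cap R$ has $\tau(h,X)>\rho\Delta_R$. Move facility $j$ to $h$.

The first term of $J$ grows by at most $n_j\nu_j\le\Delta_R/\epsilon$, and $M$ grows by at most $\Delta_R$. Vacating $x_j$ raises $\Pi$ by at most $\nu_j/\eta\le\rho\Delta_R/2$. Occupying $h$ then lowers $\Pi$ by more than $\rho\Delta_R$. So $J$ changes by less than $(1/\epsilon+B-2B)\Delta_R\le0$, contradicting the choice of $X$. □

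**Lemma 4.3** *The matching cost of the plan is at most $B\,M(X)+3\epsilon\sum_iD_ia_i+2\epsilon\sum_iD_im_i$.*

**Proof.** First move the facilities to $X$, at cost $M(X)$. Singleton cells need nothing more. In any other cell $R$, call a facility $j$ with $x_j\in R$ *close* if $\delta(x_j,T_R)<\nu_j/2$. Send each close facility to its nearest node of $T_R$; these nodes are distinct. Match the other facilities of the cell to the rest of $T_R$ arbitrarily. Each of these second moves costs at most $\Delta_R$. We bound it in three cases.

*Facility $j$ starts outside $R$.* Then $\Delta_R\le\tau(j,x_j)$.

*Facility $j$ starts in $R$, and it is close or has $\nu_j>\eta\rho\Delta_R/2$.* In both situations the move costs at most $4\delta(x_j,T_R)/(\eta\rho)$. The dummy client $i$ of $j$ has its home in $R$, so $\delta(x_j,T_R)\le2\tau(j,x_j)+a_i$. The cost is therefore at most $\frac8{\eta\rho}\tau(j,x_j)+\epsilon Wa_i$.

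*Otherwise.* Now $j$ is not close and $\nu_j\le\eta\rho\Delta_R/2$. Consider a client $i$ assigned to $j$. If $h(i)\in R$, then $m_i+a_i\ge\delta(x_j,T_R)\ge\nu_j/2$. If $h(i)\notin R$, then the argument for (9) gives $m_i\ge\eta\Delta_R\ge\nu_j$. By Lemma 4.2,
$$\Delta_R<\epsilon\,n_j\nu_j\le2\epsilon\sum_{i\text{ assigned to }j}D_i(m_i+a_i).$$

Summing over the facilities proves the lemma, because $1+8/(\eta\rho)\le B$. □

### 4.3 The Final Bound

By Lemmas 4.1 and 4.3, the plan has value at most $\alpha(1+8\epsilon)J(X)\le\alpha(1+8\epsilon)J(O)$. The dummies contribute at most $2W\,M(O)\le2\Lambda M(O)$ to $G(O)$. By (8) and Lemma 2.2, the expected cost of the output is at most
$$\alpha(1+8\epsilon)(1+3\epsilon)(1+\epsilon)\,\mathrm{con}(O)+O(\Lambda\beta)\,\mathrm{mov}(O).$$
Since $\Lambda\beta=O(\epsilon^{-6}\log^4k)$, rescaling $\epsilon$ proves Theorem 1.2.

## 5 Concluding Remarks

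Theorem 1.1 extends to the weighted problem proposed in [13], in which facility $j$ pays $\omega_j$ per unit of distance, provided every demand is at least $w\cdot\max_j\omega_j$. Scale so that the largest weight is one, and put the weights into the LP objective. The flow rounding preserves this objective in expectation, and every other move was charged its full length.

The main question is whether the ratio $2+\epsilon$ holds for all demands. The factor $\log k$ in our threshold comes only from the tree embedding. Reducing the threshold even to a constant seems to need a $k$-median rounding that controls the number of centers in many interacting regions at once. It would also be interesting to obtain a client factor below 2, as in Theorem 1.2, with only a constant factor on the movement of facilities.
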